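# A short proof that the knapsack problem with *S*-curve return functions is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ağralı and Geunes showed that it is NP-hard to divide a budget optimally among activities whose returns are first convex and then concave. We prove this theorem from a single counting inequality. If each of $N$ items is replaced by a ramp of width $1/N$, then the activities that earn anything, in any feasible allocation, form a feasible 0–1 knapsack solution. The proof needs no integrality theorem, exchange argument or analysis of a case of equality. The same inequality gives hardness for the integer version, and for logistic returns whose steepness is part of the input. For completeness, we also derive the authors' structural results and, for non-negative non-decreasing returns, a pseudo-polynomial algorithm and a fully polynomial approximation scheme for the integer version. These last derivations use standard methods.

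*Keywords:* Non-linear programming; Knapsack problem; Computational complexity; Dynamic programming

## 1. Introduction and motivation

Money spent on advertising or on sales calls often achieves little until it reaches some threshold, and little more once the market is saturated. Such a return is modelled by an *S*-curve, which is convex at low spending and concave at high spending. Dividing a fixed budget among several such activities is a non-linear knapsack problem, denoted [KPS]. The main complexity theorem of Ağralı and Geunes [1, Theorem 1] states that [KPS] is NP-hard.

An item of the 0–1 knapsack problem is an activity whose return is a step: nothing below its weight, and its full value from there on. A step is not an admissible *S*-curve, because it is discontinuous, so it must be replaced by a ramp. An activity can then earn something while paying less than its weight, and a proof has to control this underpayment. We control it by making the ramps so narrow that all the underpayments together come to less than one unit. Since weights and capacity are integers, a saving of less than one unit never makes room for an extra item.

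Section 2 compares this argument with earlier ones. Section 3 states the problem and proves the theorem, and that proof depends on nothing else in the paper. Section 4 treats logistic returns, Section 5 treats integer allocations, and Section 6 concludes.

## 2. Literature review

We know of two earlier routes to the theorem.

The first is that of Ağralı and Geunes [1], who reduce from 0–1 knapsack using ramps of width one. With that width, the activities that earn something need not fit together, even in an optimal allocation. Their proof therefore passes to an integral optimal allocation. The existence of one is their Theorem 4, which they prove by repeatedly solving two-variable linear programs. We keep their source problem and their ramps, and change only the width.

The second route starts from Subset Sum and goes back to Sahni's work on non-convex quadratic programming [9]. Levi, Perakis and Romero [7] used it for continuous knapsack problems with convex utilities. Slavík and Švígler [10, Theorem 3.3] recently extended it to every prescribed family of suitably normalized, strictly convex, strictly increasing functions. Taking $a^2/w_i$ on $[0,w_i]$, and continuing it by a constant, turns their argument into a proof for [KPS]. This is the simplest earlier proof we know. It has three steps:

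1. Bound each return by the amount invested.
2. Show that equality holds only at $0$ and $w_i$.
3. Show that a total return equal to the budget forces equality in every one of these bounds and in the budget constraint.

Among related results, Udell and Boyd [12] prove NP-hardness for maximizing a sum of sigmoidal functions over a general convex set. Srivastava and Bullo [11] give approximation algorithms for knapsack problems with sigmoid utilities.

Our contribution is a proof that uses one estimate, valid for every feasible allocation, with no case of equality to examine. Convexity appears only in checking that the instance is admissible. Compared with [1], this removes a supporting theorem. Compared with the Subset Sum route, which is already short, the saving is smaller: the three steps become one, and the reduction also preserves the optimal value for arbitrary item profits. It does not recover the result of [10] on prescribed families. We claim no novelty for the ingredients. It is commonplace to view a steep sigmoid as an approximate step, and to absorb $N$ errors smaller than $1/N$ by integrality.

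## 3. Problem formulation, hardness, and solution properties

Call $\mu:[0,\infty)\to[0,\infty)$ an *S-curve* if it is non-decreasing and locally Lipschitz, and if, for some $\beta\ge 0$, it is convex on $[0,\beta]$ and concave on $[\beta,\infty)$. Given *S*-curves $\mu_1,\dots,\mu_N$, with corresponding points $\beta_1,\dots,\beta_N$, and a budget $A>0$, the problem is

$$
\textbf{[KPS]}\qquad \text{maximize }\ \sum_{i=1}^N\mu_i(a_i)\qquad\text{subject to }\ \sum_{i=1}^N a_i\le A,\quad a_1,\dots,a_N\ge 0 .
$$

This is the normalized form used in [1]. There $\mu_i$ is a net return. The corresponding gross return $\mu_i(a)+a$ is again an *S*-curve, so every instance above is an instance in the sense of [1].

An instance of the *0–1 knapsack problem* consists of positive integer profits $r_1,\dots,r_N$, weights $w_1,\dots,w_N$ and capacity $A$. A set $S\subseteq\{1,\dots,N\}$ is a *packing* if $\sum_{i\in S}w_i\le A$, and its profit is $\sum_{i\in S}r_i$. We use one outside fact: it is NP-complete to decide whether some packing has profit at least a given integer [3, problem MP9].

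**Theorem 1.** *Problem [KPS] is NP-hard.*

**Proof.** Given a 0–1 knapsack instance, take the budget to be $A$. Let $\mu_i$ equal $0$ on $[0,\,w_i-1/N]$, equal $r_i$ on $[w_i,\infty)$, and be linear in between. This is an *S*-curve with $\beta_i=w_i$, and it can be written down in polynomial time.

A packing gives a feasible allocation whose return equals its profit: spend $w_i$ on each item in the packing.

Conversely, let $a$ be any feasible allocation and put $S=\{i: a_i>w_i-1/N\}$. Each of the at most $N$ members of $S$ has $w_i<a_i+1/N$, so

$$
\sum_{i\in S}w_i<A+1. \tag{1}
$$

Both sides are integers, so $S$ is a packing. Activities outside $S$ earn nothing, and each $i\in S$ earns at most $r_i$. The profit of $S$ is therefore at least the return of $a$.

Hence the two problems have the same optimal value. $\square$

The proof also converts an optimal allocation into an optimal packing. Moreover, measuring money in units of $1/N$ gives the integer budget $NA$ and ramps on the intervals $[Nw_i-1,\,Nw_i]$. So hardness holds for the very class of instances used in [1], namely unit ramps with integer breakpoints.

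The choice of width is what makes (1) available. Take $w_1=w_2=2$, $r_1=r_2=1$ and $A=3$. With ramps of width one, the allocation $(3/2,3/2)$ is optimal and both activities earn something, although the two items do not fit together.

We next record the structural results of [1, Theorems 3 and 4]. Part (i) goes back to Ginsberg [4] in the differentiable case. Neither part is needed elsewhere in this paper. Both follow from the familiar device of choosing an extremal optimizer, without Karush–Kuhn–Tucker conditions.

**Proposition 1.** *Let $a^*$ have the largest Euclidean norm among the optimal solutions of [KPS].*

*(i) There is at most one $i$ with $0<a_i^*<\beta_i$.*

*(ii) If $A$ is an integer and every $\mu_i$ is affine between consecutive integers, then $a^*$ is integral.*

**Proof.** The optimal solutions form a non-empty compact set, so $a^*$ exists. Write $F$ for the objective and $e_i$ for the unit vectors. There is no $d\ne0$ such that $a^*\pm d$ are both feasible and

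$$
F(a^*+d)+F(a^*-d)\ge 2F(a^*).
$$

Indeed, both points would be optimal, and one of them would have larger norm than $a^*$.

If two indices $i\neq j$ satisfied the condition in (i), then by convexity $d=\delta(e_i-e_j)$ would be such a vector for small $\delta>0$. Under the hypotheses of (ii), the same $d$ rules out two fractional coordinates. If exactly one coordinate $a_i^*$ were fractional, then the budget constraint would be slack, and $d=\delta e_i$ would be such a vector. $\square$

## 4. The special case of logistic returns

Inequality (1) does not involve the return functions, so it also applies to curves that only approximate a step. We illustrate this with logistic curves, which [1] proposes as a subject for further study. Let $\sigma(x)=1/(1+e^{-x})$.

**Theorem 2.** *Consider [KPS] with $\mu_i(a)=r_i\,\sigma\big(k(a-\beta_i)\big)$, where the positive integers $r_i$, $k$, $A$ and the positive rationals $\beta_i$ are given in binary. It is NP-hard to compute the optimal value with additive error less than $1/4$.*

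**Proof.** Given a 0–1 knapsack instance with optimal profit $P$, put

$$
t=4\sum_i r_i,\qquad k=2Nt,\qquad \beta_i=w_i-\frac1{2N}.
$$

These numbers have polynomial length, and each $\mu_i$ is an *S*-curve. Since $\sigma(-t)=1-\sigma(t)\le 1/t$, we have

$$
\mu_i(a)\le \frac{r_i}{t}\quad\text{for } a\le w_i-\frac1N,\qquad\qquad \mu_i(w_i)\ge r_i-\frac{r_i}{t}.
$$

Spending $w_i$ on each item of an optimal packing therefore earns at least $P-1/4$.

For any feasible allocation, the set $S$ in (1) is a packing. Its members earn at most $P$ in total, and the other activities earn at most $1/4$. Thus the optimal value lies within $1/4$ of $P$, and rounding an estimate with error less than $1/4$ recovers $P$. $\square$

## 5. Integer allocations

Let [KPSI] be [KPS] with $A$ and all $a_i$ required to be integers. In the proof of Theorem 1, a packing gives an integral allocation, while (1) holds for all feasible allocations. The same proof therefore shows that [KPSI] is NP-hard.

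A pseudo-polynomial algorithm and a fully polynomial approximation scheme for [KPSI] are given in [1]. Standard methods yield both results using only that the $\mu_i$ are non-negative and non-decreasing. We assume that each $\mu_i$ takes rational values at the integers and can be evaluated there in polynomial time. We count evaluations and arithmetic operations, and write $z^*$ for the optimal value.

### 5.1. An exact recursion

Let $V_i(b)$ be the best return from the first $i$ activities with budget $b\in\{0,\dots,A\}$. Conditioning on the amount given to activity $i$ yields Bellman's recursion [2]:

$$
V_0(b)=0,\qquad V_i(b)=\max_{a\in\{0,\dots,b\}}\{V_{i-1}(b-a)+\mu_i(a)\}.
$$

Then $z^*=V_N(A)$, and backtracking gives an optimal allocation. If $\Gamma\in\{1,\dots,A\}$ satisfies $\mu_i(\Gamma)=\mu_i(A)$ for all $i$, only $a\le\Gamma$ need be tried. The running time is then $O(NA\Gamma)$. One may always take $\Gamma=A$.

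### 5.2. An approximation scheme

The following is the profit rounding of Ibarra and Kim [5] and Lawler [6], combined with binary search. Nisan [8] presents it for monotone valuations in multi-unit auctions.

**Proposition 2.** *For $0<\epsilon<1$, a feasible solution of [KPSI] with return at least $(1-\epsilon)z^*$ can be found with $O(N^2\epsilon^{-1}\log(A+1))$ binary-search steps and $O(N^4\epsilon^{-2})$ further operations.*

**Proof.** Let $M=\max_i\mu_i(A)$, so that $M\le z^*$. If $M=0$, every feasible allocation is optimal. Otherwise put $K=\epsilon M/N$ and $L=\lfloor N/\epsilon\rfloor$.

For $q=0,\dots,L$, use binary search to find the least integer $c_i(q)\in[0,A]$ at which $\mu_i$ is at least $qK$. Put $c_i(q)=\infty$ if there is none. Set $G_0(0)=0$ and $G_0(p)=\infty$ for $p>0$, and compute

$$
G_i(p)=\min_{0\le q\le\min\{p,L\}}\{G_{i-1}(p-q)+c_i(q)\},\qquad p=0,\dots,NL.
$$

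Thus $G_N(p)$ is the least value of $\sum_i c_i(q_i)$ over $q_i\in\{0,\dots,L\}$ with $\sum_i q_i=p$. Take the largest $p$ with $G_N(p)\le A$, which exists because $G_N(0)=0$. Backtracking gives a feasible allocation $a_i=c_i(q_i)$ with return at least $pK$.

For an optimal allocation $a^*$, the integers $q_i^*=\lfloor\mu_i(a_i^*)/K\rfloor$ lie in $\{0,\dots,L\}$ and satisfy $c_i(q_i^*)\le a_i^*$. Hence

$$
pK\ \ge\ K\sum_i q_i^*\ \ge\ z^*-NK\ \ge\ (1-\epsilon)z^*.
$$

There are $N(L+1)$ binary searches and $O(N^2L)$ table entries, and each entry costs $O(L)$ operations. $\square$

## 6. Concluding remarks

The NP-hardness of [KPS] follows from one observation: $N$ underpayments, each smaller than $1/N$, cannot change which sets of integer weights fit into an integer capacity. The observation does not depend on the shape of the return curves, which is why it covers continuous allocations, integer allocations and steep logistic returns alike. Theorem 2 does use a steepness that grows with the input, and says nothing about logistic curves with a fixed value of $k$. We have not revisited the branch-and-bound methods of [1] or its algorithm for identical return functions.
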